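# Generalization Replaces Exploration in GFlowNets with Log-Supermodular Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** GFlowNets are motivated by the expectation that a learner which generalizes can reach modes that a Markov chain would miss. We prove a form of this expectation for all log-supermodular rewards, a class that includes ferromagnets with arbitrary fields at every temperature. Given any class of autoregressive policies, we reduce training to polynomially many binary classification problems with uniformly distributed inputs. The resulting GFlowNet is within ε of the best policy in the class in KL divergence. The guarantee assumes no data, mixing time, coverage or bound on the energy. If only reward queries are counted, one can compete with GFlowNets on arbitrary state graphs, and any family of log-supermodular targets learnable from polynomially many samples is learnable from polynomially many reward queries. For Boolean factor models with arbitrary fields, log-supermodularity is exactly the condition under which such a reduction exists, unless NP = RP.

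## 1 Introduction

### 1.1 When does generalization replace mixing?

A GFlowNet is trained from a reward $R$ to sample $\pi=R/Z$ (Bengio et al., 2021). Bengio et al. (2023, Secs. 1.1, 3.1 and 7.3) argue that this can avoid the exponential cost of MCMC when the target has structure over which a learner can generalize. Their theorems describe what happens once a flow is balanced everywhere. They leave open how to choose the training distribution, and whether training can succeed after visiting a negligible part of the state space.

Structure in the target is not enough by itself. A reward that is constant except for one very large value has an almost deterministic target, yet finding that value takes exponentially many queries. Some condition on the reward must therefore connect the visited states to the unvisited modes. A condition that also forces rapid mixing would leave little reason to prefer a GFlowNet.

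We show that the lattice inequality
$$R(x\vee y)\,R(x\wedge y)\ \ge\ R(x)\,R(y)\tag{1}$$
provides this connection, although it permits exponentially many modes and arbitrarily high barriers.

### 1.2 Contributions of this paper

For rewards on $\{0,1\}^n$ satisfying (1), we prove the following.

- **Training reduces to supervised learning** (Theorem 9). With $\tilde O(n^4/\varepsilon^2)$ calls to a classification algorithm, we obtain a GFlowNet whose loss is at most ε above the best KL divergence in the policy class. The result extends to conditional flows and free energies.
- **Description length bounds the number of reward queries** (Theorem 14). One can compete with any $e^d$ candidate samplers using $d\cdot\mathrm{poly}(n/\varepsilon)$ queries. Consequently, reward queries can replace training data with polynomial overhead (Corollary 15).
- **One sampler update per energy update suffices** to train a log-supermodular energy-based model, up to the approximation error of the policy class (Proposition 16). This addresses a question of Bengio et al. (2023, Sec. 4.5).

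Section 5 shows that neither (1) nor the linear dependence on $d$ can be dropped.

These guarantees are relative to a policy class, and their running time includes that of the classification algorithm. We do not prove that every log-supermodular target has a small or efficiently learnable policy.

### 1.3 What is taken from other works

The concave variational principle in Section 2.4 is a discretized form of that of Liu and Yin (2026). They optimize it over low-degree polynomials to sample any positive log-supermodular distribution in time $\exp(\tilde O(n^{1/3}))$. Its ingredients go back to Lovász (1983) and Hazan and Jaakkola (2012).

We also use three standard optimization tools: conditional gradients (Frank and Wolfe, 1956), randomized smoothing (Duchi et al., 2012) and exponential weights (Freund and Schapire, 1997). The new results are the learning guarantees for arbitrary policy classes, and their independence of the energy scale.

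## 2 Log-Supermodular Rewards and Their Flows

Logarithms are natural, $|x-y|$ is Hamming distance, and $H$ denotes entropy, including binary entropy. We use exact real arithmetic. The notation $\tilde O$ hides logarithmic factors.

### 2.1 Rewards and losses

**Definition 1.** A *log-supermodular reward* is a nonzero function $R:\{0,1\}^n\to[0,\infty)$ satisfying (1). Its values are available through queries. Its support is a sublattice, which we assume is given by constraints of the forms $x_i\le x_j$, $x_i=0$ and $x_i=1$.

Examples include ferromagnetic Ising models with arbitrary fields, random-cluster models with $q\ge1$, and bipartite hard-core models with one side complemented. Ordered variables can be encoded in unary, which covers discretized $\phi^4$ models.

A supermodular function on such a lattice can be maximized using $\mathrm{poly}(n)$ evaluations and arithmetic operations, independently of its values (Schrijver, 2000; Iwata et al., 2001).

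**Definition 2.** Let $G$ be a GFlowNet whose terminating states are the support of $R$, with forward and backward policies $P_F,P_B$. Its *loss* is the mean trajectory balance residual
$$D(G)=\mathbb E_{\tau\sim P_F}\log\frac{Z\,P_F(\tau)}{R(y_\tau)\,P_B(\tau\mid y_\tau)},$$
where $y_\tau$ is the terminating state of $\tau$.

This is the KL divergence between the forward and backward trajectory laws (Malkin et al., 2023). It vanishes exactly when trajectory balance holds. By data processing, the terminating distribution satisfies $\mathrm{KL}(P_T\|\pi)\le D(G)$.

Fix $\varepsilon\in(0,1]$ and set
$$L=\log\frac{10n}{\varepsilon},\qquad \eta=\Big(\frac{\varepsilon}{100n}\Big)^2,\qquad M=\Big\lceil\frac n\eta\Big\rceil,\qquad W=L+1+\log M.\tag{2}$$
Then $W=O(1+\log(n/\varepsilon))$, and in particular $W\le14n/\varepsilon$.

### 2.2 Removing the energy scale

Define the *softened log-reward*
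$$f(x)=\max_{y:\,R(y)>0}\big[\log R(y)-L|x-y|\big],\tag{3}$$
and let $y(x)$ be a fixed maximizer.

**Lemma 3.** The function $f$ is supermodular and $L$-Lipschitz in Hamming distance, and $f\ge\log R$. Both $f(x)$ and $y(x)$ can be computed with $\mathrm{poly}(n)$ reward queries and operations.

*Proof.* Checking each coordinate gives
$$|(x\vee x')-(y\vee y')|+|(x\wedge x')-(y\wedge y')|\le|x-y|+|x'-y'|.$$
Take $y=y(x)$ and $y'=y(x')$ and apply (1). This yields $f(x)+f(x')\le f(x\vee x')+f(x\wedge x')$.

A maximum of $L$-Lipschitz functions is $L$-Lipschitz, and choosing $y=x$ gives $f\ge\log R$ on the support. Finally, $|x-y|$ is affine in $y$, so (3) is a supermodular maximization. ∎

If $\log R$ is known to be finite and $L$-Lipschitz, then $f=\log R$ and we take $y(x)=x$.

### 2.3 From classifiers to flows

Let $U$ be uniform on $[M]^n$, where $[M]=\{1,\dots,M\}$.

**Definition 4.** A *rule* is a tuple $X=(X_1,\dots,X_n)$ of classifiers $X_i:[M]^i\to\{0,1\}$. Write $X(u)=(X_i(u_{\le i}))_i$. The *score* of $X$ is
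$$J(X)=\mathbb E\Big[f(X(U))+\sum_i a(U_i)X_i(U_{\le i})\Big],\qquad a(v)=M\Big[H\Big(\frac vM\Big)-H\Big(\frac{v-1}M\Big)\Big].$$

By concavity of $H$, the function $a$ is decreasing, and $|a|\le MH(1/M)\le1+\log M$. Put $p_i=\Pr(X_i=1\mid U_{<i})$. Among subsets of $[M]$ of a given size, an initial segment maximizes the sum of $a$. Hence
$$\mathbb E[a(U_i)X_i\mid U_{<i}]\le H(p_i),\tag{4}$$
with equality for initial segments. Since $X_{<i}$ is a function of $U_{<i}$, the chain rule for entropy gives
$$J(X)\le\mathbb E f(X(U))+H(X(U)).\tag{5}$$

**Proposition 5.** Every rule $X$ defines a GFlowNet $G(X)$ for the original reward $R$, with
$$D(G(X))\le\log Z-J(X)+\varepsilon/5.$$
Sampling a trajectory and computing its forward and backward probabilities takes $O(nM)$ classifier evaluations and one evaluation of (3).

*Proof.* Define $X'_i$ to be $1$ when $u_i=1$, to be $0$ when $u_i=M$, and to equal $X_i$ otherwise. Changing one output bit changes the integrand of $J$ by at most $W$. Thus
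$$J(X')\ge J(X)-2nW/M\ge J(X)-\varepsilon/10.$$

The state graph has three parts: the tree of prefixes of $u$, one intermediate state for each $x\in\{0,1\}^n$, and the terminating states $y$. It has an edge from each leaf $u$ to $X'(u)$, and from every intermediate $x$ to every $y$. The forward policy draws $u$ uniformly, moves to $x=X'(u)$, and terminates at $y(x)$.

The backward policy first flips the bits of $y$ independently:
$$P_B(x\mid y)=e^{-L|x-y|}(1+e^{-L})^{-n}.$$
It then selects a parent $u$ of $x$. For $i=1,\dots,n$, it draws $u_i$ uniformly from the $N_i$ values $v$ with $X'_i(u_{<i},v)=x_i$. Our modification ensures $N_i\ge1$. Inside the tree, parents are unique.

On a forward trajectory, (3) shows that the residual equals
$$\log Z-f(x)+\sum_i\log(N_i/M)+n\log(1+e^{-L}).\tag{6}$$
Given $U_{<i}$, the mean of $\log(N_i/M)$ is $-H(p_i')$, where $p_i'=\Pr(X_i'=1\mid U_{<i})$. By (4), the mean of (6) is at most $\log Z-J(X')+ne^{-L}$. Finally, $ne^{-L}=\varepsilon/10$. ∎

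The residual (6) ranges over an interval of length at most $nW$. Averaging $\log(RP_B/P_F)$ over forward trajectories therefore estimates $\log Z-D(G(X))$ efficiently.

**Definition 6.** A *policy* $q$ is a collection of conditional probabilities $q_i(1\mid x_{<i})$, identified with the law it generates. Its *unrolled rule* is defined recursively by
$$X_i^q=\mathbf 1\{u_i\le M\,q_i(1\mid X^q_{<i})\}.$$
For a class $\mathcal Q$ of policies, put $\mathcal H_i=\{X_i^q:q\in\mathcal Q\}$ and
$$\mathrm{opt}=\inf\{\mathrm{KL}(q'\|\pi):\ \mathrm{TV}(q',q)\le\eta\text{ for some }q\in\mathcal Q\}.$$

Thus $\mathrm{opt}\le\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi)$. Also, $\mathrm{opt}=0$ whenever some policy is within η of the target in total variation.

**Proposition 7.** For every rule $X$,
$$D(G(X))\le\mathrm{opt}+\Big[\sup_{q\in\mathcal Q}J(X^q)-J(X)\Big]+\frac{3\varepsilon}{10}.$$

*Proof.* Fix $q\in\mathcal Q$ and $q'$ with $\mathrm{TV}(q,q')\le\eta$. Let $\bar q$ be the law of $X^q(U)$. Each $X_i^q$ selects an initial segment whose length depends only on $X^q_{<i}$. Equality therefore holds in (5):
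$$J(X^q)=\mathbb E_{\bar q}f+H(\bar q).$$

The conditionals of $\bar q$ and $q$ differ by at most $1/M$, so $\mathrm{TV}(\bar q,q')\le2\eta$. The oscillation of $f$ is at most $nL$, so its means under these two laws differ by at most $2\eta nL$. Fano's inequality, applied to an optimal coupling, gives
$$H(q')-H(\bar q)\le H(2\eta)+2\eta n\log2.$$
Using $H(t)\le\sqrt{2t}$, these errors total at most $2\eta nW+2\sqrt\eta\le\varepsilon/10$. Since $f\ge\log R$,
$$J(X^q)\ge\mathbb E_{q'}\log R+H(q')-\varepsilon/10=\log Z-\mathrm{KL}(q'\|\pi)-\varepsilon/10.$$
Combine this with Proposition 5. ∎

### 2.4 Votes of classifiers

For $z\in\mathbb R^n$, order the coordinates by decreasing $z_i$, breaking ties by index. Starting from the zero vector, switch them on in that order. Let $b_i(z)$ be the change in $f$ when coordinate $i$ is switched on. Then $|b_i(z)|\le L$, and computing $b_i(z)$ takes two evaluations of $f$.

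The Lovász extension of $f$ is $\Phi(z)=f(0)+\langle b(z),z\rangle$. Because $f$ is supermodular, Φ is concave and $b(z)$ is a supergradient at $z$. On $[0,1]^n$ it satisfies $\Phi(z)=\int_0^1f(\mathbf 1\{z\ge r\})\,dr$ (Lovász, 1983).

A *fractional rule* $z$ is a rule with values in $[0,1]$. Writing $a(U)=(a(U_i))_i$, extend the score by
$$J(z)=\mathbb E\big[\Phi(z(U))+\langle a(U),z(U)\rangle\big]=\int_0^1J(\mathbf 1\{z\ge r\})\,dr.\tag{7}$$
This functional is concave. Moreover, its expectation is over the same noise for every policy. We can therefore compare the learner with an unknown good policy even when their outputs occupy disjoint modes.

## 3 Learning a Flow by Classification

**Definition 8.** An *agnostic learner* for $\mathcal H_i$ receives $\gamma,\delta>0$ and independent examples $(U_{\le i},Y)$. The inputs are uniform, and the conditional law of the binary label $Y$ is arbitrary. With probability at least $1-\delta$, it returns a classifier $g$ satisfying
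$$\Pr(g\ne Y)\le\inf_{h\in\mathcal H_i}\Pr(h\ne Y)+\gamma.$$
The classifier $g$ need not belong to $\mathcal H_i$.

### 3.1 The training procedure

Set
$$\sigma=\frac{\varepsilon}{20nL},\qquad\gamma=\frac{\varepsilon}{10nW},\qquad C=\frac{Ln^2}{2\sigma}.$$
Let $T$ be the least positive integer with $C(1+\log T)/T\le\varepsilon/10$. Then $T=\tilde O(n^3/\varepsilon^2)$.

Start with $z^0=0$. For $t=1,\dots,T$, do the following.

1. For each $i$, generate examples by drawing $U$ and an independent ξ uniform on $[-\sigma,\sigma]^n$. Compute
$$w_i=b_i\big(z^{t-1}(U)+\xi\big)+a(U_i)\in[-W,W].$$
Give the input $U_{\le i}$ the label $1$ with probability $\frac12+\frac{w_i}{2W}$.
2. Run the learner for $\mathcal H_i$ with accuracy γ and failure probability $\delta/(2nT)$, obtaining $g_i^t$.
3. Set $z^t=\frac1t\sum_{s\le t}g^s$.

Finally, form the $T$ rules $X^{(k)}=\mathbf 1\{z^T\ge k/T\}$, for $k\in[T]$. Estimate all their scores to within $\varepsilon/10$ by sampling, with total failure probability $\delta/2$. Return $G(X^{(k)})$ for the largest estimate.

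### 3.2 The main theorem

**Theorem 9.** Let $R$ be any log-supermodular reward and $\mathcal Q$ any policy class. With probability at least $1-\delta$, the procedure returns a GFlowNet $G$ with
$$\mathrm{KL}(P_T\|\pi)\le D(G)\le\mathrm{opt}+\varepsilon\le\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi)+\varepsilon.$$
It makes $\tilde O(n^4/\varepsilon^2)$ learner calls at accuracy $\varepsilon/(10nW)$. Each labeled example costs $\mathrm{poly}(n)$ reward queries, and the final selection costs $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ more. If the learners and their classifiers run in polynomial time, so do training and sampling. These bounds do not depend on the values of $R$.

*Proof.* Condition on the success of all learner calls and score estimates. This event has probability at least $1-\delta$.

**Smoothing.** Put $\Phi_\sigma(z)=\mathbb E_\xi\Phi(z+\xi)$, and define $J_\sigma$ by replacing Φ with $\Phi_\sigma$ in the expectation in (7). Then $\Phi_\sigma$ is concave, $\nabla\Phi_\sigma(z)=\mathbb E_\xi b(z+\xi)$, and
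$$|J_\sigma-J|\le nL\sigma=\varepsilon/20.\tag{8}$$

The laws of $z+\xi$ and $z+v+\xi$ are within $\|v\|_1/(2\sigma)$ in total variation. Each coordinate of the gradient therefore changes by at most $L\|v\|_1/\sigma$ between $z$ and $z+v$. Integrating along the segment gives
$$\Phi_\sigma(z+v)\ge\Phi_\sigma(z)+\langle\nabla\Phi_\sigma(z),v\rangle-\frac{L\|v\|_1^2}{2\sigma}.\tag{9}$$

**Classification gives an ascent direction.** Fix a round $t$ and write
$$\bar w(U)=\nabla\Phi_\sigma(z^{t-1}(U))+a(U).$$
For any classifier $g$ in the $i$th problem,
$$\Pr(g\ne Y)=\mathbb EY-\mathbb E[g\,(2Y-1)]=\mathbb EY-\mathbb E[g\,\bar w_i]/W.$$
Summing the learner guarantees over $i$ gives, for every $q\in\mathcal Q$,
$$\mathbb E\langle\bar w,g^t\rangle\ge\mathbb E\langle\bar w,X^q\rangle-\varepsilon/10.$$
Let $\Delta_t=J_\sigma(X^q)-J_\sigma(z^t)$. Concavity gives $\Delta_{t-1}\le\mathbb E\langle\bar w,X^q-z^{t-1}\rangle$. Hence
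$$\mathbb E\langle\bar w,g^t-z^{t-1}\rangle\ge\Delta_{t-1}-\varepsilon/10.\tag{10}$$

**Convergence.** Apply (9) with $v=(g^t-z^{t-1})/t$, so that $\|v\|_1\le n/t$. Taking expectations and using (10),
$$t\Delta_t\le(t-1)\Delta_{t-1}+\varepsilon/10+C/t.$$
Summing over $t$ yields
$$\Delta_T\le\varepsilon/10+C(1+\log T)/T\le\varepsilon/5.$$
By (8), $J(z^T)\ge J(X^q)-3\varepsilon/10$ for every $q\in\mathcal Q$.

**Rounding.** The values of $z^T$ are multiples of $1/T$. By (7), $J(z^T)$ is the average of the scores $J(X^{(k)})$. The selected rule is within $\varepsilon/5$ of the best of these, so its score is at least $\sup_qJ(X^q)-\varepsilon/2$. Proposition 7 now gives $D(G)\le\mathrm{opt}+4\varepsilon/5$.

**Cost.** There are $nT$ learner calls, and each example needs two evaluations of $f$. The integrand of each score lies within $nW$ of $f(0)$. By Hoeffding's inequality, $O(n^2W^2\varepsilon^{-2}\log(T/\delta))$ samples per rule suffice for the selection. Lemma 3 and Proposition 5 give the remaining bounds. ∎

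### 3.3 Policy classes

Suppose the conditionals of a policy are computed from $p$ real parameters by $s$ arithmetic operations and comparisons, as in a ReLU network. Then $\mathcal H_i$ has VC dimension $O(pns)$ (Goldberg and Jerrum, 1995). Empirical risk minimization is an agnostic learner using $O((pns+\log(1/\delta))/\gamma^2)$ examples. The number of reward queries is therefore polynomial in the size of the network. What remains is the computational problem of fitting a classifier to a data set.

For some classes this problem is easy as well.

**Corollary 10.** Let $\mathcal Q$ consist of all Bayesian networks, in the given variable order, in which each variable has at most $k$ ancestors including itself. The guarantee of Theorem 9 is achievable in time $(2n/\varepsilon)^{O(k)}\,\mathrm{polylog}(2/\delta)$, without knowing the network.

*Proof.* Each $X_i^q$ depends on at most $k$ noise coordinates. There are at most $n^k2^{M^k}$ such classifiers, so $O((M^k+k\log n+\log(nT/\delta))/\gamma^2)$ examples suffice. To minimize empirical error, enumerate the sets of coordinates and take the majority label in each cell. ∎

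**Example 11.** Partition the coordinates into $\sqrt n$ unknown blocks of size $\sqrt n$. Let $\log R(x)$ be $2n$ times the number of blocks on which $x$ is constant. This function is supermodular.

The uniform law $q$ on its $2^{\sqrt n}$ modes has $\mathrm{KL}(q\|\pi)\le e^{-n}$ and belongs to the class above with $k=2$. Training therefore takes polynomial time. In contrast, a uniform point has reward different from $1$ with probability at most $\sqrt n\,2^{1-\sqrt n}$. Gibbs sampling from a uniform start, under any temperature schedule, needs $2^{\Omega(\sqrt n)}$ steps to see a different value.

The same training procedure succeeds for every log-supermodular reward whose target is close to $q$, whatever its values elsewhere.

### 3.4 Conditional flows and free energies

Let $c$ be drawn from a samplable distribution on a finite set of conditions, and let each $R_c$ be log-supermodular. Policies and classifiers now receive $c$ as an additional input.

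**Proposition 12.** Given agnostic learners for inputs $(c,U_{\le i})$, the procedure has the same cost bounds. With probability at least $1-\delta$, it returns a conditional GFlowNet satisfying
$$\mathbb E_cD(G_c)\le\inf_{q\in\mathcal Q}\mathbb E_c\,\mathrm{KL}(q_c\|\pi_c)+\varepsilon.$$

*Proof.* Define $f_c$ by (3), draw $c$ together with $U$, and average $J$ over $c$. Proposition 5, the bound on $J(X^q)$ in the proof of Proposition 7, concavity, (8) and (9) all hold for each $c$. The proof of Theorem 9 therefore applies after averaging. In the final selection, estimate $J(X^{(k)})-\mathbb E_cf_c(0)$, whose integrand is bounded by $nW$. ∎

The estimates following Proposition 5 underestimate $\log Z_c$ by exactly $D(G_c)$ in expectation. Thus the same bound controls the average bias of the estimated free energies. Fixing variables preserves (1), so state-conditional flows are included. Taking $c$ to be a uniform permutation covers policies that assign the variables in random order.

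## 4 Learning a Flow from Few Reward Queries

We now count reward queries without restricting computation. This allows arbitrary competing samplers and rewards that change during training.

### 4.1 An online update

The next lemma holds for any $L$ and $M$, with $W=L+1+\log M$. Let $\log|\mathcal H_i|\le d$ for all $i$, where $d\ge1$. At each of $T$ steps, a supermodular $L$-Lipschitz function $f_t$ is chosen as a function of the past. Denote its score by $J_t$ and its supergradients by $b^t$.

Let $z_i^t$ be the weighted average of the classifiers $h\in\mathcal H_i$, with weights proportional to
$$\exp\Big(\lambda\sum_{s<t}w_i^s\,h(U^s)\Big),\qquad\lambda=\frac{\sqrt{2d/T}}W.$$
Draw fresh noise $U^t$ and set $w^t=b^t(z^t(U^t))+a(U^t)$. This uses $n+1$ evaluations of $f_t$.

**Lemma 13.**
$$\mathbb E\max_{X\in\prod_i\mathcal H_i}\frac1T\sum_{t=1}^T\big[J_t(X)-J_t(z^t)\big]\le3nW\sqrt{d/T}.$$

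*Proof.* Put $r_{t,i}(h)=w_i^t\,(h(U^t)-z_i^t(U^t))\in[-W,W]$. Let $\bar r_{t,i}(h)$ be its conditional mean before $U^t$ is drawn. The supergradient inequality gives
$$J_t(X)-J_t(z^t)\le\sum_i\bar r_{t,i}(X_i).$$
The exponential weights regret bound gives
$$\max_h\sum_tr_{t,i}(h)\le d/\lambda+\lambda TW^2/2=W\sqrt{2Td}.$$
By Hoeffding's lemma, each martingale $\sum_t(\bar r_{t,i}(h)-r_{t,i}(h))$ is sub-Gaussian with variance proxy $TW^2$. Its expected maximum over $h$ is therefore at most $W\sqrt{2Td}$. Add the two bounds, sum over $i$, and divide by $T$. ∎

### 4.2 Reward queries in place of data

**Theorem 14.** Let $\mathcal Q$ be any set of at most $e^d$ distributions on $\{0,1\}^n$. For every log-supermodular reward, $O(n^3W^2d/\varepsilon^2)$ evaluations of (3) suffice to produce a GFlowNet with
$$\mathbb E\,D(G)\le\mathrm{opt}+\varepsilon.$$
The number of reward queries is thus $d\cdot\mathrm{poly}(n/\varepsilon)$.

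*Proof.* Regard each distribution as a policy, choosing its conditionals arbitrarily on null prefixes. Then $\log|\mathcal H_i|\le d$. Apply Lemma 13 with $f_t=f$ and $T=\lceil25n^2W^2d/\varepsilon^2\rceil$.

Choose $t\in[T]$ and $r\in(0,1]$ uniformly, and put $X=\mathbf 1\{z^t\ge r\}$. By (7),
$$\mathbb EJ(X)\ge\max_qJ(X^q)-3\varepsilon/5.$$
Proposition 7 completes the proof. ∎

For instance, $\mathcal Q$ can contain the output law of every sampler described by at most $d$ bits. This includes GFlowNets on arbitrary state graphs, with learned backward policies or latent variables. It can also contain the target of every reward described by at most $d$ bits.

The theorem does not work by reconstructing the reward. There are families of supermodular functions with short descriptions that cannot be identified with polynomially many queries (Goemans et al., 2009).

**Corollary 15.** Let $\mathcal R$ be a family of log-supermodular rewards. Suppose some estimator, given $m\ge1$ samples from the target of any $R\in\mathcal R$, attains total variation error at most $\eta/2$ with probability at least $2/3$. Then $m\cdot\mathrm{poly}(n/\varepsilon)$ reward queries and no samples suffice to attain $\mathbb E\,D(G)\le\varepsilon$ for every $R\in\mathcal R$.

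*Proof.* Let $\mathcal Q$ be a maximal set of these targets with pairwise distances greater than η. For each $q\in\mathcal Q$, there is a data set on which the estimator lands within $\eta/2$ of $q$ with probability at least $2/3$. Two members of $\mathcal Q$ cannot share such a data set. Hence $|\mathcal Q|\le2^{nm}$.

By maximality, every target in the family is within η of $\mathcal Q$, so $\mathrm{opt}=0$. Apply Theorem 14. ∎

### 4.3 Training energy-based models

Let $f_\theta(x)=\langle\theta,\phi(x)\rangle$, where $\|\phi(x)\|_2\le B$ and θ lies in a compact convex set Θ of diameter at most $B$. Assume each $f_\theta$ is supermodular and $L$-Lipschitz. In this subsection $L$ and $M$ are arbitrary, and no softening is used. Write
$$\pi_\theta=e^{f_\theta}/Z_\theta,\qquad\ell(\theta)=\log Z_\theta-\mathbb E_{\rm data}f_\theta.$$
Let $\mathcal Q$ contain at most $e^d$ policies whose conditionals are multiples of $1/M$.

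At step $t$, perform one update from Section 4.1 with $f_t=f_{\theta_t}$. Draw a data point $x_t$ and a model sample $\hat x_t=\mathbf 1\{z^t(U^t)\ge r_t\}$, with $r_t$ uniform on $(0,1]$. Then set
$$\theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t-\frac{\phi(\hat x_t)-\phi(x_t)}{2\sqrt T}\Big).$$

**Proposition 16.** The average iterate $\bar\theta$ satisfies
$$\mathbb E\,\ell(\bar\theta)\le\min_\Theta\ell+\mathbb E\min_{q\in\mathcal Q}\mathrm{KL}(q\|\pi_{\bar\theta})+\frac{2B^2+3nW\sqrt d}{\sqrt T}.$$

*Proof.* Put $\Psi(\theta,z)=J_\theta(z)-\mathbb E_{\rm data}f_\theta$. By (7), Ψ is affine in θ, and $\phi(\hat x_t)-\phi(x_t)$ is an unbiased gradient of $\Psi(\cdot,z^t)$. Its norm is at most $2B$.

By (5), (7) and the Gibbs variational principle, $\Psi(\theta,z)\le\ell(\theta)$. The regret bound for projected gradient descent (Zinkevich, 2003) therefore gives
$$\mathbb E\,\frac1T\sum_t\Psi(\theta_t,z^t)\le\min_\Theta\ell+\frac{2B^2}{\sqrt T}.$$
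For $q\in\mathcal Q$, the rule $X^q$ generates $q$ exactly and attains equality in (5). Hence
$$\frac1T\sum_t\Psi(\theta_t,X^q)=\Psi(\bar\theta,X^q)=\ell(\bar\theta)-\mathrm{KL}(q\|\pi_{\bar\theta}).$$
Maximize over $q$ and apply Lemma 13. ∎

The sampler is never required to converge between updates of the energy.

## 5 Limits of the Reduction

### 5.1 Rewards that are not log-supermodular

Let Γ be a finite set of rational-valued functions of Boolean variables. A *Γ-reward* has as its logarithm a linear function plus a nonnegative combination of members of Γ, each applied to distinct variables. Coefficients are rational and written in binary.

**Proposition 17.** If every member of Γ is supermodular, Theorem 9 applies to all Γ-rewards. Otherwise, unless NP = RP, no randomized polynomial-time procedure has its guarantee for all Γ-rewards. This holds even when the reward is given explicitly, $\mathcal Q$ is the class of point masses, and $\min_{q\in\mathcal Q}\mathrm{KL}(q\|\pi)\le2^{-n}$.

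For point masses, each $\mathcal H_i$ consists of the two constant classifiers, so learning is trivial. The proof is the usual reduction for valued constraints (see Cohen et al., 2006).

*Proof.* Nonnegative sums of supermodular functions are supermodular, which proves the first statement.

A function that is not supermodular has a restriction to two variables of the form $-\kappa x_ux_v$ plus an affine function, with $\kappa>0$. Given a graph on $[m]$, place one copy on each edge, with fresh variables for its other arguments. Fix those variables using fields that exceed by one the total oscillation of all other terms. After scaling and adjusting linear terms, the score on the vertex variables is, up to a constant,
$$\sum_{v=1}^m(2^{m+1}+2^v)x_v-2^{m+2}\sum_{uv\in E}x_ux_v.$$

Removing an endpoint of a violated edge increases this score by at least one. Distinct independent sets have distinct integer scores, ordered first by size. The unique maximizer $x^*$ thus encodes a maximum independent set, and every other configuration scores at least one less.

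Multiply the score by $2n$, where $n$ counts all variables. Then $-\log\pi(x^*)\le2^ne^{-2n}\le2^{-n}$. For $n\ge3$, the guarantee with $\varepsilon=1/8$ gives a sampler with KL divergence at most $1/4$. By Pinsker's inequality it outputs $x^*$ with probability at least $1/2$. This implies NP = RP. ∎

### 5.2 The size of the policy class

When $\log R$ is known to be $L$-Lipschitz, our GFlowNets make no reward queries after training. For such samplers, the linear dependence on $d$ in Theorem 14 is necessary.

**Proposition 18.** Let $d=2^k$ with $1\le k<n$. There are $2^d$ log-supermodular rewards with $|\log R|\le1$ and the following property. Any procedure that makes at most $d/2$ queries and then outputs a distribution has expected total variation error at least $1/(300n^2)$ on one of them.

*Proof.* Put $s_i=2x_i-1$ and $\kappa=1/(2n^2)$. For $g:\{0,1\}^k\to\{\pm1\}$, define
$$\log R_g(x)=\kappa\Big[\Big(\sum_is_i\Big)^2+s_n\,g(x_{\le k})\Big].$$
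Every mixed second difference of the square is $8$, and those of the other term are at least $-4$. Thus $R_g$ is log-supermodular, and $|\log R_g|\le1$.

Choose $g$ uniformly. After $d/2$ queries, at least half of its values remain independent uniform signs. Changing $g(x_{\le k})$ changes the conditional log-odds of $x_n$ by $4\kappa$. These log-odds lie in $[-2,2]$, so the conditional probability changes by at least $0.4\kappa$. On at least half of the prefixes $v=x_{<n}$, the output's conditional probability therefore has expected error at least $0.2\kappa$.

Every prefix has $\pi_g(v)\ge e^{-2}2^{1-n}$. Moreover, for any distribution $q$,
$$2\,\mathrm{TV}(q,\pi_g)\ge\sum_v\pi_g(v)\,|q(1\mid v)-\pi_g(1\mid v)|.$$
The expected distance is thus at least $e^{-2}\kappa/20\ge1/(300n^2)$. ∎

## 6 Related Work

### 6.1 Contrast with GFlowNet theory

Bengio et al. (2023) show that exact balance implies correct sampling. Hu et al. (2026) relate training losses to sampling error under coverage assumptions. Brunswic (2026) proves global convergence for training a flow on the states of a finite graph. His rates depend on the mixing of the backward chain and on the training measure.

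Theorem 9 uses a different training procedure and restricts the reward. In return, it handles misspecified function approximation on exponentially large state spaces, with no quantity measuring exploration.

### 6.2 Contrast with reinforcement learning

Conservative policy iteration (Kakade and Langford, 2002) also combines policies obtained from supervised problems. Its global guarantee depends on how well the training states cover the states of a good policy. Our classifiers take noise as input, and every policy has the same noise distribution. Concavity of (7) then turns small classification regret into a global comparison.

### 6.3 Contrast with variational inference and approximate counting

Variational autoregressive networks (Wu et al., 2019) optimize the same KL divergence directly in their parameters, where the problem is nonconvex. Djolonga and Krause (2014) use submodular optimization to obtain factorized approximations. Online optimization through the Lovász extension appears in Hazan and Kale (2012).

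The closest work is Liu and Yin (2026). Their algorithm needs no assumption about a good policy and takes subexponential time. Our results give polynomial query complexity whenever the target has a short description, and polynomial time whenever an accurate policy belongs to a class whose unrolled classifiers have efficient agnostic learners.

For general Ising models, Risteski and Vuong (2026) show that learning to sample can be computationally hard even when both data and parameters are given.

## 7 Conclusions and Open Questions

For log-supermodular rewards, the ability to generalize is enough to train a sampler. Reward queries are controlled by the complexity of the policy class, and computation is controlled by the cost of classification. Neither bound depends on the barriers between modes.

Three questions remain. First, is there a polynomial-time sampler for every log-supermodular reward? This would give a polynomial-time approximation scheme for counting bipartite independent sets, which our results do not provide. Second, can the guarantee against arbitrary state graphs in Theorem 14 be made computationally efficient relative to a natural learner? Third, can the usual detailed balance or trajectory balance losses attain similar guarantees when trained on the configurations queried here?

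## References

- E. Bengio, M. Jain, M. Korablyov, D. Precup, Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. NeurIPS, 2021.
- Y. Bengio, S. Lahlou, T. Deleu, E. J. Hu, M. Tiwari, E. Bengio. GFlowNet foundations. JMLR, 2023.
- L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
- D. Cohen, M. Cooper, P. Jeavons, A. Krokhin. The complexity of soft constraint satisfaction. Artificial Intelligence, 2006.
- J. Djolonga, A. Krause. From MAP to marginals: variational inference in Bayesian submodular models. NeurIPS, 2014.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optimization, 2012.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Research Logistics Quarterly, 1956.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
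- M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- E. Hazan, S. Kale. Online submodular minimization. JMLR, 2012.
- T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML, 2012.
- R. Hu, Y. Chen, Z. Li, L. Huang. Towards understanding the training of GFlowNets: a theoretical perspective. arXiv:2610.13711, 2026.
- S. Iwata, L. Fleischer, S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. JACM, 2001.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- J. Liu, Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
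- N. Malkin et al. GFlowNets and variational inference. ICLR, 2023.
- A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combinatorial Theory B, 2000.
- D. Wu, L. Wang, P. Zhang. Solving statistical mechanics using variational autoregressive networks. Physical Review Letters, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
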